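# A Sharp Threshold for Adaptive Resampling in Marginal Screening on Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive resampling test for survival data (ARTS) of Huang (2017), like the test of McKeague and Qian (2015) that it extends, chooses between two bootstraps by means of a pretest with threshold $\lambda_n\to\infty$. Its theory treats the number $p$ of predictors as fixed. We determine how far that theory extends. We assume sub-Gaussian data, independent censoring with a positive fraction at risk at the end of follow-up, a non-collinearity condition on the marginal slope estimators, and $\log p=o(n^{1/13})$. The ARTS p-value is then asymptotically uniform under the null if and only if $\lambda_n$ exceeds $\sqrt2$ times the absolute pretest statistic with probability tending to one. For uncorrelated predictors independent of the outcome, the recommended threshold with constant $a$ gives the nominal level exactly when $p=o(n^{a/4}\sqrt{\log n})$, and the Type I error tends to one when $p$ is of larger order. When the threshold condition holds, the pretest has asymptotically no effect on the p-value, even under alternatives. When the null maximum diverges, the double bootstrap used for tuning has expected rejection rate asymptotically at least $1/4$ at every threshold, and this constant is sharp.

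## Introduction

Genomic studies of survival often record many more predictors than patients. The lymphoma data analyzed by Huang (2017), for example, contain 7399 expression measurements on 222 patients. A first question is whether any predictor is associated with survival. Huang (2017) (see also Huang et al. (2019)) developed ARTS for this purpose, extending the adaptive resampling test of McKeague and Qian (2015) (henceforth MQ) to right-censored outcomes. The setting is the accelerated failure time model

$$T=\alpha_0+\boldsymbol U^T\boldsymbol\beta_0+\varepsilon,\tag{1}$$

where $T$ is the log survival time and $\varepsilon$ is uncorrelated with the $p$ predictors $\boldsymbol U$. The test statistic is the maximally selected marginal slope estimator of Koul et al. (1981).

ARTS uses the centered percentile bootstrap when a pretest statistic exceeds a threshold, either in the data or in the resample. Otherwise it uses a bootstrap designed for the null. At level $\alpha$, the recommended threshold is

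$$\lambda_n=\max\{\sqrt{a\log n},\ \Phi^{-1}(1-\alpha/(2p))\},\tag{2}$$

with $a$ selected by a double bootstrap. For fixed $p$, Theorem 2 of Huang (2017) gives bootstrap consistency whenever $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. That work reports good simulation results for large $p$ and leaves the theory for diverging $p$ open.

We settle this question under conditions (A1)–(A4) below, which allow $\log p=o(n^{1/13})$ and include the uncensored test of MQ. Under the null, the pretest statistic behaves like the largest coordinate of a Gaussian vector $Z$. In a resample it behaves like the largest coordinate of $Z+Z'$, where $Z'$ is an independent copy, so it is larger by a factor $\sqrt2$. We show that the p-value is asymptotically valid exactly when $\lambda_n$ clears this larger maximum. For uncorrelated predictors independent of the outcome, the critical threshold is asymptotic to $2\sqrt{\log p}$, whereas the Bonferroni term in (2) is asymptotic to $\sqrt{2\log p}$. In that case we also obtain the exact limiting Type I error throughout the transition. Two further theorems limit what can be gained by tuning the threshold.

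The appearance of $Z+Z'$ is a familiar cause of bootstrap failure in fixed dimension (Beran (1997)), where any diverging threshold removes its effect. In the discussion of MQ, Zhang and Laber (2015) proposed a calibration that needs no threshold; see also Shah and Samworth (2015) and Belloni and Chernozhukov (2015). Later work has handled diverging $p$ by changing the procedure. Luedtke and van der Laan (2018) introduced a stabilized one-step estimator, which Huang et al. (2023) extended to censored data with $\log p=o(n^{1/4})$. Hill (2026) justified a wild bootstrap maximum test for exponentially many predictors, and noted that the theory of adaptive resampling is confined to fixed $p$. To our knowledge, neither the validity nor the failure of these two adaptive tests has previously been established in diverging dimension.

Chapter 1 defines the procedure and gives the results on Type I error. Chapter 2 treats power, and Chapter 3 treats the double bootstrap. A short conclusion follows, and all proofs are in the supplementary materials.

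## Chapter 1. Type I error of ARTS in diverging dimension

### 1 The ARTS procedure

We observe $n$ iid copies of $(X,\delta,\boldsymbol U)$, where $X=\min(T,C)$ and $\delta=1(T\le C)$. Their distribution $P$ and the dimension $p$ may depend on $n$. Let $G_0$ be the survival function of $C$, and put

$$\tilde Y=\delta X/G_0(X-),\qquad \sigma^2=\mathrm{Var}(\tilde Y),\qquad c_j=\mathrm{Cov}(U_j,\tilde Y).$$

The null hypothesis is $H_0: c_1=\dots=c_p=0$. Under (A2) below, it holds whenever $T$ is independent of $\boldsymbol U$. It also holds in (1) when $\boldsymbol\beta_0=\mathbf 0$ and $T$ does not exceed the end of follow-up.

For an empirical distribution $Q$, let $G_Q$ be the Kaplan–Meier estimator of $G_0$. Put $Y_Q=\delta X/G_Q(X-)$, $c_j(Q)=\mathrm{Cov}_Q(U_j,Y_Q)$ and $S_j^2(Q)=\mathrm{Var}_Q(U_j)$. Let $\hat j$ maximize $|c_j(Q)|/S_j(Q)$. The selected slope, the test statistic and the pretest statistic are

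$$\hat\theta(Q)=\frac{c_{\hat j}(Q)}{S^2_{\hat j}(Q)},\qquad t(Q)=\sqrt n\,\hat\theta(Q),\qquad \mathbb T(Q)=\frac{t(Q)}{\{\mathrm{Var}_Q(Y_Q)/S_{\hat j}^2(Q)-\hat\theta(Q)^2\}^{1/2}}.$$

We omit the argument when $Q$ is the empirical distribution $\mathbb P_n$ of the data, and use a star when it is that of a nonparametric resample, $\mathbb P_n^*$. The null bootstrap is based on

$$\Xi_j^*=\sqrt n\,\big[c_j(\mathbb P_n^*)-c_j(\mathbb P_n)-\hat\theta\{\mathrm{Cov}_{\mathbb P_n^*}(U_j,U_{\hat j})-\mathrm{Cov}_{\mathbb P_n}(U_j,U_{\hat j})\}\big].$$

It uses $V^*=\Xi_J^*/S_J^{*2}$, where $J$ maximizes $|\Xi_j^*|/S_j^*$. This is the statistic $\mathbb Q_n^*(\mathbf 0)$ of Huang (2017), with fitted residuals in place of the unobserved errors. All our results also hold if the term containing $\hat\theta$ is omitted.

For $\lambda\in[0,\infty]$, the ARTS bootstrap variable (Huang (2017), equation (1.17)) is

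$$B^*(\lambda)=\begin{cases}t^*-t&\text{if }\max(|\mathbb T|,|\mathbb T^*|)>\lambda,\\ V^*&\text{otherwise.}\end{cases}\tag{1.1}$$

Writing $P^*$ for probability given the data, the equal-tailed p-value is

$$\Pi_n(\lambda)=2\min\{P^*(B^*(\lambda)\ge t),\ P^*(B^*(\lambda)\le t)\}.$$

ARTS rejects when $\Pi_n(\lambda)<\alpha$. The choice $\lambda=0$ gives the centered percentile bootstrap, and $\lambda=\infty$ gives a maximum test with no pretest. Bootstrap probabilities are taken to be exact, without Monte Carlo error.

### 2 Conditions

Let $H(y)=P(X\ge y)$, $N(dy)=P(X\in dy,\delta=0)$ and $\nu_j(dx)=E[U_j\tilde Y1(X\in dx)]$. For centered predictors, the scaled influence function of $c_j(\mathbb P_n)$ is

$$\psi_j=\frac1\sigma\Big\{U_j(\tilde Y-E\tilde Y)-c_j+\int\kappa_x\,\nu_j(dx)\Big\},$$

where

$$\kappa_x=\frac{(1-\delta)1(X<x)}{H(X)}-\int_{y<x}\frac{1(X\ge y)}{H(y)^2}\,N(dy).$$

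Without censoring, $G_0=1$ and $\kappa_x=0$. Let $\Gamma$ be the covariance matrix of $\psi=(\psi_1,\dots,\psi_p)$. We assume the following for a fixed constant $K>1$.

**(A1)** $EU_j=0$, $\mathrm{Var}(U_j)=1$ and $E\exp(U_j^2/K)\le2$ for all $j$. Also $E\exp(X^2/K)\le2$ and $\sigma^2\ge1/K$.

**(A2)** Either there is no censoring, or $C\le\tau$ is independent of $(T,\boldsymbol U)$, $G_0$ is continuous on $(-\infty,\tau)$, and $P(X\ge\tau)\ge1/K$.

**(A3)** $\Gamma_{jj}\ge1/K$ for all $j$, and $|\Gamma_{jk}|\le(1-1/K)\Gamma_{jj}$ for all $k\ne j$.

**(A4)** $\log p=o(n^{1/13})$.

If $T$ is independent of $\boldsymbol U$, then $\nu_j=0$ and $\Gamma$ is the correlation matrix of $\boldsymbol U$. In that case (A3) only keeps the pairwise correlations away from $\pm1$. No sparsity or eigenvalue condition is imposed.

Let $Z\sim\mathcal N_p(\mathbf 0,\Gamma)$ and $\|z\|=\max_j|z_j|$. For nonrandom thresholds $\lambda_n$, define

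$$m_n=E\|Z\|,\qquad q_n=P(\sqrt2\,\|Z\|>\lambda_n),\qquad e_n(\alpha)=P(\Pi_n(\lambda_n)<\alpha).$$

### 3 The critical threshold

**Theorem 1.** *Suppose that (A1)–(A4) and $H_0$ hold, and that $\lambda_n\to\infty$. Then $\liminf e_n(\alpha)\ge\alpha$ for every $\alpha\in(0,1)$, and*

$$\tfrac12q_n^2-o(1)\ \le\ \int_0^1\{e_n(\alpha)-\alpha\}\,d\alpha\ \le\ q_n-\tfrac12q_n^2+o(1).\tag{1.2}$$

*The following statements are equivalent:*

*(i) $q_n\to0$;*

*(ii) $e_n(\alpha)\to\alpha$ for every $\alpha\in(0,1)$;*

*(iii) $\sup_x|P^*(B^*(\lambda_n)\le x)-P(t\le x)|\to0$ in probability.*

*Moreover, $e_n(\alpha)\to1$ for every $\alpha\in(0,1)$ if and only if $q_n\to1$. In that case $\sup_{0\le\lambda\le\lambda_n}\Pi_n(\lambda)\to0$ in probability.*

**Remark 1.** The variance of $\|Z\|$ is bounded, so the transition occurs in a window of bounded width. The Type I error tends to $\alpha$ if $\lambda_n-\sqrt2m_n\to\infty$, and to one if $\lambda_n-\sqrt2m_n\to-\infty$. Taking $\lambda_n=m_n$ in the last assertion shows that the centered percentile bootstrap has Type I error tending to one whenever $m_n\to\infty$.

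When $\Gamma$ is the identity, the error inside the window has a closed form. Write $\bar\Phi=1-\Phi$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold with $\Gamma=I$, and that $2p\,\bar\Phi(\lambda_n/\sqrt2)\to\mu\in[0,\infty]$. Then, for every $\alpha\in(0,1)$,*

$$e_n(\alpha)\to\min\{1,\alpha e^{\mu}\}.$$

**Corollary 1.** *Suppose that (A1)–(A4) hold, that $T$ is independent of $\boldsymbol U$, and that $\lambda_n$ is given by (2) with fixed $a>0$.*

*(i) If $p=o(n^{a/4}\sqrt{\log n})$, then $e_n(\alpha)\to\alpha$.*

*(ii) If the predictors are uncorrelated and $p/(n^{a/4}\sqrt{\log n})\to d\in[0,\infty]$, then*

$$e_n(\alpha)\to\min\{1,\ \alpha\exp(2d/\sqrt{\pi a})\}.$$

*If $d=\infty$ in (ii), the Type I error also tends to one for every data-dependent choice of the constant from $[0,a]$.*

**Remark 2.** With $p=n$ in part (ii), the limit is $\alpha$ for $a\ge4$ and one for $a<4$. Huang (2017) studied $p=1000$ numerically, finding excess rejections at $\lambda_n=4.3$ and error rates near or below 5% at $\lambda_n=6.1$. At these values the formula in Theorem 2 gives about $0.53$ and $0.051$. The comparison is only qualitative, since the predictors in that study were correlated.

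**Remark 3.** The failure is caused by applying the pretest to the resample. Suppose that $\mathbb T^*$ is deleted from (1.1) and that every $\Gamma_{jj}=1$. The p-value then equals $\Pi_n(\infty)$ unless $|\mathbb T|>\lambda_n$. The threshold (2) is at least the upper $\alpha$-quantile of $\|Z\|$, so this exceptional event lies asymptotically within $\{\Pi_n(\infty)<\alpha\}$. Under (A1)–(A4), the modified test therefore has Type I error at most $\alpha+o(1)$.

## Chapter 2. Power of a valid ARTS procedure

A threshold with $q_n\to0$ can still be exceeded under an alternative. One might therefore hope to gain power by placing it just above the critical value. The next result shows that the pretest can have non-negligible probability of firing only when the maximum test already rejects with probability tending to one.

**Theorem 3.** *Suppose that (A1)–(A4) hold, with $H_0$ either true or false, and that $q_n\to0$. Then*

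$$\sup_{\lambda\ge\lambda_n}|\Pi_n(\lambda)-\Pi_n(\infty)|\to0\quad\text{in probability}.$$

**Remark 4.** For every $\eta>0$, the power of ARTS at level $\alpha$ thus lies asymptotically between the powers of the test with no pretest at levels $\alpha-\eta$ and $\alpha+\eta$. This covers sparse and dense alternatives of any strength allowed by (A1)–(A4), and all data-dependent thresholds above $\lambda_n$. Here $q_n$ is computed from the matrix $\Gamma$ of the distribution that generates the data.

## Chapter 3. Threshold selection by the double bootstrap

The double bootstrap treats a resample as the data and forms $B^{**}(\lambda)$ from nested resamples as in (1.1). It records a rejection when

$$\Pi_n^*(\lambda)=2\min\{P^{**}(B^{**}(\lambda)\ge t^*-t),\ P^{**}(B^{**}(\lambda)\le t^*-t)\}<\alpha.$$

The threshold is to be chosen so that the rate $R_n(\lambda)=P^*(\Pi_n^*(\lambda)<\alpha)$ equals $\alpha$. This rate has a floor, namely the probability that the selected slope changes sign under resampling:

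$$f_n=P^*(t\,t^*<0).$$

**Theorem 4.** *Suppose that (A1)–(A4) and $H_0$ hold, and that $m_n\to\infty$. Fix $\alpha\in(0,1)$ and $\eta\in(0,1)$.*

*(i) Uniformly over $\lambda\le(\sqrt3-\eta)m_n$, we have $R_n(\lambda)=1-o_p(1)$. Uniformly over $\lambda\ge(\sqrt3+\eta)m_n$, we have $R_n(\lambda)=f_n+o_p(1)$. Also,*

$$\inf_{0\le\lambda\le\infty}R_n(\lambda)=f_n+o_p(1).$$

*(ii) We have $\liminf Ef_n\ge1/4$, and $\limsup P(f_n\le x)\le4x$ for every $x>0$.*

*(iii) If $\Gamma=I$, then $f_n\to1/2$ in probability. If $\Gamma$ is an exchangeable correlation matrix with fixed correlation $\rho\in(0,1)$, then $f_n$ converges in distribution to the uniform law on $(0,1/2)$. In particular, the constant $1/4$ is sharp.*

**Remark 5.** The tuning equation $R_n(\lambda)=\alpha$ has a solution with probability at most $4\alpha+o(1)$. When $\Gamma=I$ and $\alpha<1/2$, this probability tends to zero. The curve $R_n$ is also asymptotically flat across the true transition at $\sqrt2m_n$.

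**Remark 6.** It does not follow that every implementation is invalid. Let $\Gamma=I$, $\alpha<1/2$ and $\eta<\sqrt3-\sqrt2$, and suppose that the grid of thresholds reaches $(\sqrt3+\eta)m_n$. A rule that settles for the rate closest to $\alpha$ then selects a threshold above $(\sqrt3-\eta)m_n$ with probability tending to one. By Theorem 3, the resulting test is valid and asymptotically reproduces the test with no pretest.

## Conclusion

Under (A1)–(A4), the null consistency of ARTS with $\lambda_n\to\infty$ extends to diverging dimension exactly when $P(\sqrt2\|Z\|>\lambda_n)\to0$. Other diverging thresholds give an anti-conservative p-value. Thresholds that satisfy the condition give asymptotically the same p-value as $\lambda=\infty$, which needs no double bootstrap.

The exponent $1/13$ comes from our Gaussian approximation and has not been optimized. For general $\Gamma$ and thresholds inside the critical window, (1.2) bounds the excess error averaged over levels, but does not give its value at a prescribed level. We have not treated the adjusted and forward stepwise versions of ARTS.

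## Bibliography

Belloni, A. and Chernozhukov, V. (2015). Comment. *Journal of the American Statistical Association*, 110:1449–1451.

Belloni, A., Fang, E. X., and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. Preprint.

Beran, R. (1997). Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics*, 49:1–24.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:1–13.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

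Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301.

Hill, J. B. (2026). A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813.

Huang, T.-J. (2017). *Marginal Screening on Survival Data*. PhD thesis, Columbia University.

Huang, T.-J., Luedtke, A., and McKeague, I. W. (2023). Efficient estimation of the maximal association between multiple predictors and a survival outcome. *Annals of Statistics*, 51:1965–1988.

Huang, T.-J., McKeague, I. W., and Qian, M. (2019). Marginal screening for high-dimensional predictors of survival outcomes. *Statistica Sinica*, 29:2105–2139.

Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Annals of Statistics*, 9:1276–1288.

Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probability Theory and Related Fields*, 71:455–465.

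Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *Journal of the American Statistical Association*, 113:780–788.

McKeague, I. W. and Qian, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. *Journal of the American Statistical Association*, 110:1422–1433.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, pages 169–187. Springer.

Shah, R. D. and Samworth, R. J. (2015). Comment. *Journal of the American Statistical Association*, 110:1439–1442.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11:195–210.

Zhang, Y. and Laber, E. B. (2015). Comment. *Journal of the American Statistical Association*, 110:1451–1454.

## Supplementary Materials

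Put $\ell=\log(np)$ and $r=\sqrt{\ell/n}$, so that (A4) reads $\ell^{13}/n\to0$. The symbol $K'$ denotes a constant that may change between appearances. Let $Z,Z',Z''$ be independent $\mathcal N_p(\mathbf 0,\Gamma)$ vectors. For $z\in\mathbb R^p$, define

$$M(z)=\max_jz_j,\qquad s(z)=\mathrm{sign}\{M(z)-M(-z)\},\qquad \mathrm{sel}(z)=s(z)\|z\|.$$

A *sample* means the data, a resample, or a nested resample. We write $Q$ for its empirical distribution and $Q^-$ for the distribution from which it was drawn. Stochastic orders refer to the joint law of all samples and are uniform in the predictor indices. By Markov's inequality, an event of probability $o(1)$ has conditional probability $o_p(1)$; we use this without further mention.

### Gaussian inequalities

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$.

**Theorem** (Ehrhard (1983)). *For closed convex sets $A,B$ with measures in $(0,1)$, and $0\le w\le1$,*

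$$\Phi^{-1}\{\gamma(wA+(1-w)B)\}\ge w\,\Phi^{-1}\{\gamma(A)\}+(1-w)\,\Phi^{-1}\{\gamma(B)\}.$$

**Theorem** (Borell (1985)). *Let $\xi,\xi'$ be jointly Gaussian, each with law $\gamma$, and with cross-covariance $wI$, where $0\le w<1$. Among Borel sets $A,B$ of given measures, $P(\xi\in A,\xi'\notin B)$ is smallest for half-spaces $A=\{x_1\ge u\}$ and $B=\{x_1\ge v\}$.*

We apply both results through the representation $Z=\Gamma^{1/2}\xi$. The Gaussian Poincaré inequality also gives

$$\mathrm{Var}\|Z\|\le\max_j\Gamma_{jj}\le K'.\tag{S.1}$$

### Reduction to Gaussian vectors

Three lemmas reduce the theorems to Gaussian calculations. Lemma 1 is a version, uniform over predictors, of the Kaplan–Meier representation of Lo and Singh (1986). Lemma 2 gives anti-concentration bounds of the kind studied by Nazarov (2003) and Belloni et al. (2024). Lemma 3 uses the smooth-maximum method of Chatterjee (2005) and Chernozhukov et al. (2013). We prove the versions that we need.

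**Lemma 1.** *Under (A1), (A2) and (A4), every sample satisfies*

$$c_j(Q)=c_j+\sigma(Q-P)\psi_j+O_p(r^{4/3}).$$

*Each of $(Q-P)\psi_j$, $\mathrm{Cov}_Q(\psi_j,\psi_k)-\Gamma_{jk}$, $\mathrm{Cov}_Q(U_j,U_k)-\mathrm{Cov}(U_j,U_k)$ and $\mathrm{Var}_Q(Y_Q)-\sigma^2$ is $O_p(r)$.*

*Proof. Step 1: concentration.* Consider at most $(np)^{K'}$ nonrandom functions with $|g|\le B$ and $Pg^2\le v$, where $B^2r^2\le v$. If $\max_gQ^-g^2=O_p(v)$, Bernstein's inequality, applied conditionally with a union bound, gives

$$\max_g|(Q-Q^-)g|=O_p(r\sqrt v+Br^2),\qquad \max_g|(Q-Q^-)g^2|=O_p(rB\sqrt v+B^2r^2).$$

These orders are $O_p(r\sqrt v)$ and $O_p(v)$. Induction over the levels of resampling yields

$$\max_g|(Q-P)g|=O_p(r\sqrt v).\tag{S.2}$$

Suppose instead that $P\exp(|g|^{1/2}/K')\le2$. Truncation at a large multiple of $\ell^2$ changes no observed value, with probability tending to one, and changes each $Pg$ by $O(1/n)$. Since $\ell^4r^2\to0$, we obtain

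$$\max_g|(Q-P)g|=O_p(r).\tag{S.3}$$

We have $|\tilde Y|\le K|X|$, and $\kappa_x$ is uniformly bounded. Hence (S.3) applies to $\psi_j$, to $\psi_j\psi_k$, and to bounded multiples of products of at most two of $U_j$, $U_k$ and $\tilde Y$. This proves the assertions that do not involve $Y_Q$. If there is no censoring, proceed to Step 4 with $L=0$.

*Step 2: a partition.* Let $k=\lceil r^{-2/3}\rceil$. Using quantiles of $X$, partition $(-\infty,\tau]$ into $O(k)$ cells, each either a single point or an open interval of probability at most $1/k$. Refine this to $O(n)$ cells with the same property for $1/n$. Every interval lies between two unions of consecutive fine cells whose probabilities differ by at most $2/n$. Thus (S.2) gives, for $i=0,1$ and uniformly over intervals $I$,

$$(Q-P)(X\in I,\delta=i)=\begin{cases}O_p(r)&\text{for all }I,\\ O_p(r^{4/3})&\text{for }I\text{ within an open coarse cell.}\end{cases}\tag{S.4}$$

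From now on, cells are the coarse cells. Call a random function $F$ *regular* if $\sup|F|=O_p(r)$ and its largest oscillation on a cell is $O_p(r^{4/3})$. For such $F$, and functions $g$ as in (S.3),

$$\max_g|(Q-P)[gF(X)]|=O_p(r^{4/3}).\tag{S.5}$$

Indeed, replacing $F$ by one of its values on each cell costs $O_p(r^{4/3})\max_g(Q+P)|g|=O_p(r^{4/3})$. By (S.3) for the functions $g1(X\in I)$, the resulting step function contributes $O_p(kr^2)=O_p(r^{4/3})$.

Put $H_Q(x)=Q(X\ge x)$, $D=H_Q-H$ and $L(x)=(Q-P)\kappa_x$. By (S.4), $D$ is regular. For $-\infty\le x<y\le\tau$,

$$L(y)-L(x)=(Q-P)\Big[\frac{(1-\delta)1(x\le X<y)}{H(X)}\Big]-\int_{[x,y)}\frac{D}{H^2}\,dN.$$

The function $1/H$ is monotone and at most $K$. The first term is therefore bounded by $K\sup_{I\subset[x,y)}|(Q-P)(X\in I,\delta=0)|$. The second is $O_p(r)P(x\le X<y)$. Hence $L$ is also regular.

*Step 3: the Kaplan–Meier weights.* Let $g_x=(1-\delta)1(X<x)$. The empirical and true cumulative censoring hazards before $x$ are $\Lambda_Q(x)=Q[g_x/H_Q(X)]$ and $\Lambda(x)=P[g_x/H(X)]$. Expanding $1/H_Q$ gives, uniformly in $x\le\tau$,

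$$\Lambda_Q(x)-\Lambda(x)=L(x)-(Q-P)[g_xD(X)/H(X)^2]+O_p(r^2).$$

When $(-\infty,x)$ is a union of cells, the middle term is $O_p(r^{4/3})$ by (S.5). A remaining part of an open cell contributes $O_p(r/k)$, which is smaller.

By (S.4), the jumps of $\Lambda_Q$ in open cells are uniformly $O_p(r^{4/3})$. Almost surely it has no jump at a singleton cell below $\tau$. Since $\Lambda_Q(\tau)=O_p(1)$, the sum of the squared jumps is $O_p(r^{4/3})$. Taking logarithms in the product-limit formula gives $-\log G_Q(x-)=\Lambda_Q(x)+O_p(r^{4/3})$, while $-\log G_0(x-)=\Lambda(x)$.

*Step 4: the covariances.* It follows that $Y_Q=\tilde Y\{1+L(X)+O_p(r^{4/3})\}$, with a uniform remainder. This gives the assertion on $\mathrm{Var}_Q(Y_Q)$, and $QY_Q=E\tilde Y+O_p(r)$. By (S.5) and $QU_j=O_p(r)$,

$$c_j(Q)=Q[U_j\tilde Y]+\int L\,d\nu_j-(QU_j)E\tilde Y+O_p(r^{4/3}),$$

which is the stated expansion. □

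**Lemma 2.** *Assume (A1)–(A3), and let $\xi=v+Z$ for any $v\in\mathbb R^p$. For all $y\in\mathbb R$ and $x>0$,*

$$P\big(\big|\|\xi\|-y\big|<x\big)+P\big(|M(\xi)-M(-\xi)|<x\big)\le K'(x\sqrt\ell+1/n).$$

*Proof.* Fix $j$. For $k\ne j$, put $a_k=\Gamma_{jk}/\Gamma_{jj}$ and $R_k=\xi_k-a_k\xi_j$. The vector $R$ is independent of $\xi_j$. The event

$$E_j(x)=\{\xi_j\ge x,\ \ \xi_j\ge|\xi_k|+x\text{ for all }k\ne j\}$$

equals $\{\xi_j\ge u(x)\}$, where $u(x)$ is the maximum of $x$ and the numbers $(x\pm R_k)/(1\mp a_k)$. By (A3), $u(x)\le u(0)+Kx$.

On $E_j(0)$ we have $\|\xi\|=\xi_j$, and on $E_j(x)$ we have $M(\xi)-M(-\xi)\ge x$. Thus, on $E_j(0)$ and given $R$, each event in the lemma confines $\xi_j$ to an interval in $[u(0),\infty)$ of length at most $2Kx$.

Outside an event of probability $1/n$, we have $\|Z\|\le K'\sqrt\ell$. The standard normal hazard at $z$ is at most $1+|z|$ and is increasing. Hence, for $u(0)\le w\le v_j+K'\sqrt\ell$, the density of $\xi_j$ at $w$ is at most

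$$K'\sqrt\ell\,P(\xi_j\ge w)\le K'\sqrt\ell\,P(E_j(0)\mid R).$$

The contribution of $E_j(0)$ is therefore at most $K'x\sqrt\ell\,P(E_j(0))$. The same argument applies to $-\xi$. The resulting $2p$ events partition the sample space up to null sets, and summing over them completes the proof. □

Let $b=\sqrt n(c_1,\dots,c_p)/\sigma$. Consider the data together with a fixed finite number of resamples and nested resamples. Attach to these samples independent $\mathcal N_p(\mathbf 0,\Gamma)$ vectors $Z(Q)$. Let $\bar Z(Q)$ be $b$ plus the sum of the vectors attached to $Q$ and to the samples from which it descends.

**Lemma 3.** *Assume (A1)–(A4) and $\|b\|=O(\sqrt\ell)$. The samples and the Gaussian vectors can be coupled so that both $t(Q)/\sigma$ and $\mathbb T(Q)$ equal $\mathrm{sel}(\bar Z(Q))+o_p(\ell^{-1/2})$ for every sample. In addition, the null bootstrap statistic of every resample or nested resample satisfies $V(Q)/\sigma=\mathrm{sel}(Z(Q))+o_p(\ell^{-1/2})$.*

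*Proof.* Put $W(Q)=\sqrt n(Q-Q^-)\psi$ and $\bar W(Q)=b+\sqrt n(Q-P)\psi$. Collect the numbers $\sqrt\ell M(\pm W(Q))$ and $\sqrt\ell M(\pm\bar W(Q))$ in a vector of fixed dimension. We first compare its law with that of its Gaussian counterpart.

Let $\phi$ be a function of this vector that is 1-Lipschitz and bounded by one, and fix $\eta\in(0,1)$. Convolve $\phi$ with a normal density of scale $\eta$. Replace $M(z)$ by $\beta^{-1}\log\sum_je^{\beta z_j}$, where $\beta=\ell^{3/2}/\eta$. These changes alter the value by at most $K'\eta$. The partial derivatives of order $i\le3$ of the smooth maximum have absolute sum at most $6\beta^{i-1}$. As a function of any one increment $W(Q)$, the smoothed expression therefore has second and third derivatives with absolute sums at most $K'_\eta\ell^2$ and $K'_\eta\ell^{7/2}$.

Replace each $W(Q)$ by $Z(Q)$, starting with the nested resamples and ending with the data. When $W(Q)$ is replaced, its descendants have already been removed. Conditionally on everything else that remains, it is a normalized sum of $n$ iid centered vectors $\omega_i$. Replace these one at a time by $\mathcal N_p(\mathbf 0,\Gamma)$ vectors. By Taylor's formula, the conditional expectation changes by at most

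$$K'_\eta\Big\{\ell^2\max_{j,k}|\mathrm{Cov}_{Q^-}(\psi_j,\psi_k)-\Gamma_{jk}|+\frac{\ell^{7/2}}{\sqrt n}\big(E_{Q^-}\|\omega_1\|^3+E\|Z\|^3\big)\Big\}.$$

The $\psi_j$ are uniformly sub-exponential, so $P\|\psi\|^3=O(\ell^3)$ and the largest observed $\|\psi\|$ is $O_p(\ell)$. By Lemma 1, the display is $O_p(\ell^2r+\ell^{13/2}n^{-1/2})=o_p(1)$, uniformly in $\phi$. The change is also bounded by 2, so its expectation tends to zero.

Letting $\eta\downarrow0$ shows that the bounded Lipschitz distance between the two laws tends to zero. By Strassen's theorem (Dudley (2002), Section 11.6), there is a coupling under which all the maxima differ from their Gaussian counterparts by $o_p(\ell^{-1/2})$.

Next, $\sqrt n\,r^{4/3}=o(\ell^{-1/2})$, $\hat\theta(Q)=O_p(r)$ and $S_j(Q)=1+O_p(r)$. Lemma 1 therefore gives

$$t(Q)/\sigma=\bar W_{\hat j}(Q)+o_p(\ell^{-1/2}),\qquad |\bar W_{\hat j}(Q)|\ge\|\bar W(Q)\|-o_p(\ell^{-1/2}).$$

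The denominator of $\mathbb T(Q)$ is $\sigma+O_p(r)$, so $\mathbb T(Q)$ has the same expansion. The statistic $V(Q)/\sigma$ has the corresponding expansion in $W(Q)$, because the term of $\Xi_j^*$ containing $\hat\theta$ is $O_p(\sqrt n\,r^2)$. By Lemma 2, with probability tending to one, the positive and negative maxima of each Gaussian vector differ by more than all these errors. The selected coordinates then have the correct signs. □

We shall use the following consequence. For the data and one resample, the Gaussian counterparts of $t/\sigma$, $t^*/\sigma$ and $V^*/\sigma$ are

$$\mathrm{sel}(b+Z),\qquad \mathrm{sel}(b+Z+Z'),\qquad \mathrm{sel}(Z').$$

Consider events formed from finitely many comparisons of $t,t^*,\mathbb T,\mathbb T^*,V^*$ with nonrandom numbers, and of $|V^*|$ with $|t|$. By Lemmas 2 and 3, each such event agrees with its Gaussian counterpart with probability tending to one. The $k$th moment of its $P^*$-probability is the probability that it occurs in each of $k$ resamples. Laws on $[0,1]$ are determined by their moments, so we have:

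**(G)** *The $P^*$-probability of such an event, and the conditional probability given $Z$ of its Gaussian counterpart, have the same weak limits along every subsequence.*

### Proof for Theorem 1

Here $b=\mathbf 0$. Let $F_n$ be the distribution function of $\sigma\,\mathrm{sel}(Z)$, which is continuous and symmetric. Applying Lemmas 2 and 3 and (G) on finite grids of quantiles of $F_n$ gives

$$\sup_x|P(t\le x)-F_n(x)|\to0,\qquad \sup_x|P^*(V^*\le x)-F_n(x)|=o_p(1).\tag{S.6}$$

Any bootstrap law uniformly close to $F_n$ gives the p-value $2\min\{F_n(t),1-F_n(t)\}+o_p(1)$, which is asymptotically uniform. Thus $\Pi_n(\infty)$ is asymptotically uniform, and (iii) implies (ii). If $q_n\to0$, then $P(\max(|\mathbb T|,|\mathbb T^*|)>\lambda_n)\le2q_n+o(1)\to0$. Hence (S.6) also shows that (i) implies (iii).

To prove (1.2), let $\hat s$ be the sign of $t$, and put

$$A_n(\lambda)=P^*(\hat sV^*\ge|t|,\ |\mathbb T^*|\le\lambda).$$

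When the pretest fires, $\hat sB^*\le|t^*|-|t|$. The event $\{\hat sB^*(\lambda_n)\ge|t|\}$ therefore differs from the event defining $A_n(\lambda_n)$ only within

$$\{|\mathbb T|>\lambda_n\ge|\mathbb T^*|\}\ \cup\ \{|\mathbb T^*|>\lambda_n,\ |t^*|\ge2|t|\}.$$

This union has probability tending to zero. Along a subsequence on which $m_n$ is bounded, both pretest statistics are $O_p(1)$, while $\lambda_n\to\infty$. Along one on which $m_n\to\infty$, (S.1) shows that $|\mathbb T^*|/|\mathbb T|$ and $|t^*|/|t|$ tend in probability to $\sqrt2$, which lies strictly between 1 and 2.

By (S.6), $A_n(\lambda_n)\le A_n(\infty)\le1/2+o_p(1)$. The tail in the direction $\hat s$ is thus the smaller one, up to $o_p(1)$, and

$$\Pi_n(\lambda_n)=2A_n(\lambda_n)+o_p(1),\qquad \Pi_n(\infty)=2A_n(\infty)+o_p(1).\tag{S.7}$$

In particular $\Pi_n(\lambda_n)\le\Pi_n(\infty)+o_p(1)$, so $\liminf e_n(\alpha)\ge\alpha$.

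The integral in (1.2) equals $1/2-E\min\{\Pi_n(\lambda_n),1\}$. By (S.7) and (G), it is $\Delta_n+o(1)$, where

$$\begin{aligned}\Delta_n&=2P\big(s(Z')=s(Z),\ \|Z'\|\ge\|Z\|,\ \|Z+Z'\|>\lambda_n\big)\\&=P\big(s(Z')=s(Z),\ \|Z+Z'\|>\lambda_n\big).\end{aligned}$$

The second equality follows by exchanging $Z$ and $Z'$.

Let $E_\pm=\{\|Z\pm Z'\|>\lambda_n\}$. The vectors $Z+Z'$ and $Z-Z'$ are independent, so $E_+$ and $E_-$ are independent events of probability $q_n$. The map $Z'\mapsto-Z'$ preserves both $E_+\cap E_-$ and $E_+\cup E_-$, and it exchanges agreement and disagreement of the signs. The signs therefore agree on exactly half of each of these events. Hence

$$\tfrac12q_n^2=\tfrac12P(E_+\cap E_-)\le\Delta_n\le\tfrac12P(E_+\cup E_-)=q_n-\tfrac12q_n^2.$$

This proves (1.2). By bounded convergence, the lower bound shows that (ii) implies (i). If $e_n(\alpha)\to1$ for every $\alpha$, the integral tends to $1/2$, and the upper bound forces $q_n\to1$.

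Finally, suppose that $q_n\to1$. Markov's inequality gives $m_n\ge q_n\lambda_n/\sqrt2\to\infty$. Consequently

$$\sup_{\lambda\le\lambda_n}\Pi_n(\lambda)\le2P^*(|\mathbb T^*|\le\lambda_n)+2P^*(|t^*|\ge2|t|)=o_p(1).\qquad\square$$

### Proof for Theorem 2 and Corollary 1

Put $\mu_n=2p\,\bar\Phi(\lambda_n/\sqrt2)$, so that $q_n=1-(1-\mu_n/p)^p$. The cases $\mu=0$ and $\mu=\infty$ follow from Theorem 1. Suppose that $0<\mu<\infty$. Then $p\to\infty$ and $\lambda_n\sim2\sqrt{\log p}$.

Let $h=\sqrt{(3/2)\log p}$ and $\zeta=Z_1+Z_1'$. Given $|\zeta|>\lambda_n$, we have $|\zeta|=\lambda_n+O_p(1)$. The normal variables $Z_1'-\zeta/2$ and $Z_1+Z_1''-\zeta/2$ are independent of $\zeta$. Since $h-\lambda_n/2\to\infty$,

$$pP(|\zeta|>\lambda_n,\ |Z_1'|>h)\to0,\qquad pP(|\zeta|>\lambda_n,\ |Z_1+Z_1''|>\lambda_n)\to0.\tag{S.8}$$

The first two moments of $P(\|Z+Z'\|\le\lambda_n\mid Z)$ are therefore $(1-\mu_n/p)^p$ and $\{1-(2\mu_n-o(1))/p\}^p$. It follows that

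$$P(\|Z+Z'\|\le\lambda_n\mid Z)\to e^{-\mu}\quad\text{in probability}.\tag{S.9}$$

Form $\tilde Z$ from $Z'$ by replacing each coordinate outside $[-h,h]$ with an independent standard normal variable conditioned to lie in $[-h,h]$. Let $Z^\circ_j=Z_j'1(|Z_j'|>h)$. Given $Z^\circ$, the coordinates of $\tilde Z$ are iid with this truncated law. Thus $Z$, $Z^\circ$ and $\tilde Z$ are independent.

The events $\{\|Z+Z'\|\le\lambda_n\}$ and $\{\|Z+\tilde Z\|\le\lambda_n\}$ differ with probability at most

$$pP(|\zeta|>\lambda_n,\ |Z_1'|>h)+pP(|Z_1'|>h)\,P(|Z_1+\tilde Z_1|>\lambda_n).$$

The first term tends to zero by (S.8). The second is eventually at most $2\mu_nP(|Z_1'|>h)\to0$, since the density of $\tilde Z_1$ is at most twice the normal density.

We have $P(\|Z\|>h)\to1$. On this event, whether $E_0=\{s(Z')=s(Z),\ \|Z'\|\ge\|Z\|\}$ occurs is determined by $(Z,Z^\circ)$. Independence and (S.9) now give

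$$2P(E_0,\ \|Z+Z'\|\le\lambda_n\mid Z)=e^{-\mu}\cdot2P(E_0\mid Z)+o_p(1).$$

By symmetry, $2P(E_0\mid Z)=P(\|Z'\|\ge\|Z\|\mid Z)$, which is uniform on $(0,1)$. By (G) and (S.7), $\Pi_n(\lambda_n)$ converges in distribution to the uniform law on $(0,e^{-\mu})$. This proves Theorem 2.

In the corollary, $\Gamma$ is a correlation matrix, so the union bound gives $q_n\le\mu_n$. For the threshold (2), $\mu_n$ is the smaller of

$$2p\,\bar\Phi\big(\sqrt{(a\log n)/2}\big)\sim\frac{2p}{n^{a/4}\sqrt{\pi a\log n}}\qquad\text{and}\qquad2p\,\bar\Phi\big(\Phi^{-1}(1-\alpha/(2p))/\sqrt2\big).$$

The first expression gives part (i), and hence part (ii) for $d=0$. If $d>0$, then $p\to\infty$ and the second expression is $p^{1/2+o(1)}\to\infty$. Thus $\mu_n\to2d/\sqrt{\pi a}$, and Theorem 2 applies. The assertion on data-dependent constants follows from the last part of Theorem 1, since (2) is nondecreasing in $a$. □

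### Proof for Theorem 3

For every $\lambda$, we have $\hat sB^*(\lambda)\le\max\{|V^*|,|t^*|-|t|\}$. Therefore

$$\sup_{0\le\lambda\le\infty}\Pi_n(\lambda)\le2P^*\big(\max\{|V^*|,|t^*|-|t|\}\ge|t|\big).\tag{S.10}$$

Put $q_n'=P(\|b+Z+Z'\|>\lambda_n)$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\|b\|/\sqrt\ell\to\infty$.* The $c_j$ are bounded. By Lemma 1, both $|t|$ and $|t^*|$ equal $\sigma\|b\|+O_p(\sqrt\ell)$, and $V^*=O_p(\sqrt\ell)$. The right side of (S.10) is thus $o_p(1)$.

*Case 2: $\|b\|=O(\sqrt\ell)$ and $q_n'\to0$.* Since $b+Z$ is the midpoint of $b+Z\pm Z'$, we have $P(\|b+Z\|>\lambda_n)\le2q_n'$. Lemmas 2 and 3 give

$$\sup_{\lambda\ge\lambda_n}|\Pi_n(\lambda)-\Pi_n(\infty)|\le2P^*(\max(|\mathbb T|,|\mathbb T^*|)>\lambda_n)=o_p(1).$$

*Case 3: $\|b\|=O(\sqrt\ell)$ and $q_n'$ is bounded away from zero.* Let $u=\lambda_n/\sqrt2$ and $g(v)=\Phi^{-1}\{P(\|v+Z\|\le u)\}$. The set of pairs $(v,x)$ with $\|v+\Gamma^{1/2}x\|\le u$ is convex. Ehrhard's inequality therefore shows that $g$ is concave, with the value $-\infty$ allowed. In particular,

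$$\Phi^{-1}(1-q_n')=g(b/\sqrt2)\ \ge\ 2^{-1/2}g(b)+(1-2^{-1/2})\,\Phi^{-1}(1-q_n).$$

The left side is bounded above and $q_n\to0$, so $g(b)\to-\infty$. With probability tending to one, then,

$$\|b+Z+Z'\|-\|b+Z\|\le\|Z'\|\le u<\|b+Z\|.$$

By Lemma 2, the last inequality holds with a margin larger than the errors in Lemma 3, again with probability tending to one. The right side of (S.10) is therefore $o_p(1)$. □

### Proof for Theorem 4

*Part (i).* Divide $t,t^*,t^{**},V^{**}$ and $B^{**}$ by $\sigma m_n$. By Lemma 3 and (S.1),

$$\big(|t|,\ |t^*|,\ |t^{**}|,\ |V^{**}|\big)\to\big(1,\ \sqrt2,\ \sqrt3,\ 1\big)$$

in probability. Likewise $|\mathbb T^*|/m_n\to\sqrt2$ and $|\mathbb T^{**}|/m_n\to\sqrt3$. Applying Lemma 3 with two nested resamples shows that $P^{**}(V^{**}>0)$ has mean tending to $1/2$ and second moment tending to $1/4$. It therefore tends to $1/2$ in probability.

Let $s^*$ be the sign of $t^*$. The remainder terms in the following three statements do not depend on $\lambda$.

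- If $t\,t^*<0$, then $s^*(t^*-t)=\sqrt2+1+o_p(1)$, whereas $s^*B^{**}(\lambda)\le1+o_p(1)$ for all $\lambda$. Hence $\sup_\lambda\Pi_n^*(\lambda)=o_p(1)$.
- If $t\,t^*>0$, then $s^*(t^*-t)=\sqrt2-1+o_p(1)$. For $\lambda\le(\sqrt3-\eta)m_n$, the nested pretest fires with probability tending to one, so $s^*B^{**}(\lambda)\le\sqrt3-\sqrt2+o_p(1)$. Since $\sqrt3-\sqrt2<\sqrt2-1$, again $\Pi_n^*(\lambda)=o_p(1)$.
- If $t\,t^*>0$ and $\lambda\ge(\sqrt3+\eta)m_n$, then $B^{**}(\lambda)=V^{**}$ with probability tending to one. Its conditional law concentrates at $\pm1$ with equal masses, while $|t^*-t|\to\sqrt2-1<1$. Hence $\Pi_n^*(\lambda)=1+o_p(1)$.

Taking $P^*$-probabilities proves all three assertions in (i).

*Part (ii).* By (G), $f_n$ has the same subsequential weak limits as

$$\bar f(Z)=P\big(s(Z+Z')\ne s(Z)\mid Z\big),$$

and $\bar f$ is an even function. Let $A$ be a symmetric Borel set with $P(Z\in A)=2v$. Since $s$ is odd, $P(Z\in A,\ s(Z)=1)=v$ and $P(s(Z+Z')=1)=1/2$.

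Apply Borell's inequality to $Z$ and $(Z+Z')/\sqrt2$. With $\xi_0,\xi_0'$ independent standard normal variables, it gives

$$\begin{aligned}P\big(Z\in A,\ s(Z)=1,\ s(Z+Z')\ne1\big)&\ge P\big(\bar\Phi(\xi_0)\le v,\ \xi_0+\xi_0'<0\big)\\&=E\big[\bar\Phi(\xi_0)1\{\bar\Phi(\xi_0)\le v\}\big]=v^2/2.\end{aligned}$$

The case $s(Z)=-1$ contributes equally, so

$$E[\bar f(Z)1(Z\in A)]\ge\tfrac14P(Z\in A)^2.$$

Taking $A=\mathbb R^p$ gives $E\bar f(Z)\ge1/4$. Taking $A=\{\bar f\le x\}$ gives $P(\bar f(Z)\le x)\le4x$. Both bounds pass to weak limits, the second because it holds for every $x$. This proves (ii).

*Part (iii).* Since $m_n\to\infty$, we have $p\to\infty$. First let $\Gamma=I$. The four variables $\pm(Z_1+Z_1')$ and $\pm(Z_1+Z_1'')$ have equal variances and pairwise correlations less than one. Their upper tails are therefore pairwise asymptotically independent (Sibuya (1960)). By inclusion–exclusion, the four maxima $M(\pm(Z+Z'))$ and $M(\pm(Z+Z''))$ converge, after a common normalization, to independent Gumbel variables. Hence

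$$E\big\{E[s(Z+Z')\mid Z]^2\big\}=E[s(Z+Z')s(Z+Z'')]\to0.$$

It follows that $\bar f(Z)=\{1-s(Z)E[s(Z+Z')\mid Z]\}/2\to1/2$ in probability.

In the exchangeable case, write $Z_j=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_j$ with iid standard normal $\xi_0,\dots,\xi_p$, and represent $Z'$ in the same way. The maximum and minimum of $\xi_1,\dots,\xi_p$ have sum $o_p(1)$, so $M(Z)-M(-Z)=2\sqrt\rho\,\xi_0+o_p(1)$. With probability tending to one, $s(Z)$ and $s(Z+Z')$ are thus the signs of $\xi_0$ and $\xi_0+\xi_0'$. Therefore $\bar f(Z)=\bar\Phi(|\xi_0|)+o_p(1)$, and $\bar\Phi(|\xi_0|)$ is uniform on $(0,1/2)$. In both cases (G) transfers the limit to $f_n$. □
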